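# Gibbs covariance scales from rescaled feature vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

At low temperature, the feature covariance of a finite Gibbs model separates into exponential scales. A theorem of Mantis Discovery identifies these scales and their leading coefficients. We give a shorter proof. After rescaling and multiplication by the square root of its probability, each feature vector converges, and the theorem follows by substituting these limits into the definition of covariance. The same limits give the sampling threshold without matrix concentration, and a sharp convergence rate. We also reprove the accompanying bounds for matroid bases, with better constants, and for hard-core models, without assuming a tree-graph inequality or a convergence criterion.

## 1 Introduction

As a finite Gibbs distribution cools, some directions in feature space vary only on exponentially rare states. The ordinary limit of the covariance loses these directions. The main theorem of [5, Theorem 2.1] recovers them all: it gives a block diagonal matrix, built from the energy sublevel sets, that approximates the covariance with vanishing relative error.

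The proof in [5] writes the covariance as a sum over pairs of states and filters the pairs by total energy. It then treats the off-diagonal blocks, the diagonal blocks of positive energy, and the ground-state block separately. We take the limit one state at a time, before forming any product. This removes the pairs, their filtration, and the block estimates. The asymptotic analysis consists of the two displays (4) and (5).

Section 2 proves the main theorem and its sampling consequence in full, using only elementary linear algebra and probability. Sections 3 and 4 are independent of it and treat the remaining theorems of [5].

**Relation to prior work.** The results being reproved are due to [5], whose proof of the main theorem is the only earlier one we know. We keep its orthogonal decomposition, its scaling, and its observation that a small sample may lie in a proper affine subspace. Scaling by blocks is a familiar device in matrix perturbation theory. Stewart [8] studies matrices with vanishing rows or columns, and Usevich and Barthelmé [10] obtain spectral asymptotics from a diagonally scaled form. Neither result is needed here.

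The matroid argument starts, as in [5], from Brualdi's bijective exchange property [2], whose standard proof we include. The hard-core argument adapts the inductive approach to cluster expansions of Kotecký and Preiss [4], Bovier and Zahradník [1], and especially Ueltschi [9].

**Relative covariance error.** We write $y^{\otimes2}=yy^\top$ and use $\preceq$ for the positive-semidefinite order. Matrices are restricted to the span of the feature differences. On that span,

$$\mathcal E(M,C)=\|C^{-1/2}MC^{-1/2}-I\|_{\rm op}=\sup_{v\ne0}\left|\frac{v^\top Mv}{v^\top Cv}-1\right|. \tag{1}$$

The last expression is unchanged when the same invertible congruence is applied to $M$ and $C$.

## 2 What does one state contribute?

Each state $\omega$ of a finite set $\Omega$ has a feature $x_\omega\in\mathbb R^d$, a weight $a_\omega>0$, and an energy $g_\omega\ge0$. At least one state $o$ has energy zero. For $\tau>0$, put

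$$p_\tau(\omega)=\frac{a_\omega e^{-g_\omega/\tau}}{Z_\tau},\qquad C_\tau=\operatorname{Cov}_{p_\tau}(x_\omega). \tag{2}$$

As $\tau\downarrow0$, the normalizer $Z_\tau$ tends to $Z_0=\sum_{g_\omega=0}a_\omega$, and $p_\tau$ tends to the law $p_0$ with masses $a_\omega/Z_0$ on the ground states.

Translate the features so that $x_o=0$, and define

$$V_t=\operatorname{span}\{x_\omega:g_\omega\le t\},\qquad V_{<t}=\operatorname{span}\{x_\omega:g_\omega<t\}.$$

The span $V$ of all features is assumed to be nonzero. For each value $\gamma$ of the energy, let $P_\gamma$ be the orthogonal projection onto $W_\gamma=V_\gamma\cap V_{<\gamma}^\perp$. We allow $W_\gamma=\{0\}$. Then $V_t$ is the orthogonal sum of the $W_\gamma$ with $\gamma\le t$, and $\gamma_*=\min\{t:V_t=V\}$ is the largest energy with $W_\gamma\ne\{0\}$.

The leading coefficients and the approximating matrix are

$$B_0=\operatorname{Cov}_{p_0}(x_\omega),\qquad B_\gamma=\frac1{Z_0}\sum_{g_\omega=\gamma}a_\omega(P_\gamma x_\omega)^{\otimes2}\quad(\gamma>0),\qquad M_\tau=\sum_\gamma e^{-\gamma/\tau}B_\gamma. \tag{3}$$

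Each $B_\gamma$ has range in $W_\gamma$, so $M_\tau$ is block diagonal.

**Theorem 2.1** ([5, Theorem 2.1]). *The restriction of $B_\gamma$ to $W_\gamma$ is positive definite, and*

$$\|M_\tau^{-1/2}C_\tau M_\tau^{-1/2}-I_V\|_{\rm op}\longrightarrow0\qquad(\tau\downarrow0).$$

*The eigenvalues of $C_\tau|_V$, with multiplicity, are $(1+o(1))\,e^{-\gamma/\tau}\lambda_j(B_\gamma|_{W_\gamma})$. The smallest is $\Theta(e^{-\gamma_*/\tau})$.*

*Proof.* Let $D_\tau=\sum_\gamma e^{\gamma/(2\tau)}P_\gamma$ and $u_\omega=\sqrt{p_\tau(\omega)}\,D_\tau x_\omega$. Since $x_\omega\in V_{g_\omega}$,

$$u_\omega=\sqrt{\frac{a_\omega}{Z_\tau}}\sum_{\gamma\le g_\omega}e^{-(g_\omega-\gamma)/(2\tau)}P_\gamma x_\omega\ \longrightarrow\ \sqrt{\frac{a_\omega}{Z_0}}\,P_{g_\omega}x_\omega. \tag{4}$$

Substitute this into the definition of covariance. As $p_\tau\to p_0$ and $P_0$ fixes the ground-state features,

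$$\begin{aligned}D_\tau C_\tau D_\tau&=\sum_\omega u_\omega^{\otimes2}-\Big(\sum_\omega\sqrt{p_\tau(\omega)}\,u_\omega\Big)^{\otimes2}\\&\longrightarrow\ \sum_\omega\frac{a_\omega}{Z_0}(P_{g_\omega}x_\omega)^{\otimes2}-(\mathbb E_{p_0}x_\omega)^{\otimes2}=\sum_\gamma B_\gamma=:B.\end{aligned} \tag{5}$$

If $v\in W_\gamma$ and $v^\top B_\gamma v=0$, then $v$ is orthogonal to every feature of energy $\gamma$ (for $\gamma=0$, use $x_o=0$). It is also orthogonal to $V_{<\gamma}$, hence to $V_\gamma$, so $v=0$. Thus the blocks are positive definite.

On each block, $M_\tau^{-1/2}=B^{-1/2}D_\tau=D_\tau B^{-1/2}$, so (5) is the stated limit. Equivalently, $(1-o(1))M_\tau\preceq C_\tau\preceq(1+o(1))M_\tau$, and the min–max principle gives the eigenvalues. □

The proof also gives a rate. Suppose the energy is not constant, and let $\Delta$ be the smallest gap between its values. Both $u_\omega$ and $\sqrt{p_\tau(\omega)}$ are within $O(e^{-\Delta/(2\tau)})$ of their limits, so

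$$\mathcal E(C_\tau,M_\tau)=O(e^{-\Delta/(2\tau)}).$$

This order is attained by the features $0,e_1,e_1+e_2$ with unit weights and energies $0,1,2$. There $B=I$, and the off-diagonal entry of $D_\tau C_\tau D_\tau$ is $e^{-1/(2\tau)}/Z_\tau^2$.

### 2.1 The sampling threshold

Draw $N_\tau\ge1$ independent states from $p_\tau$. Let $\widehat p$ be their empirical law, and let $\widehat C_\tau=\operatorname{Cov}_{\widehat p}(x_\omega)$.

**Proposition 2.2** ([5, Proposition 2.2]). *As $\tau\downarrow0$, the error $\mathcal E(\widehat C_\tau,C_\tau)$ tends to zero in probability if and only if $N_\tau e^{-\gamma_*/\tau}\to\infty$.*

*Proof.* Sampling inserts the factors $r_\omega=\widehat p(\omega)/p_\tau(\omega)$ into (5):

$$D_\tau\widehat C_\tau D_\tau=\sum_\omega r_\omega u_\omega^{\otimes2}-\Big(\sum_\omega\sqrt{p_\tau(\omega)}\,r_\omega u_\omega\Big)^{\otimes2}.$$

Each $r_\omega$ is a binomial variable divided by its mean, so

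$$\mathbb E|r_\omega-1|\le\min\{2,(N_\tau p_\tau(\omega))^{-1/2}\}.$$

Assume $N_\tau e^{-\gamma_*/\tau}\to\infty$. If $g_\omega\le\gamma_*$, this bound tends to zero and $u_\omega$ is bounded. If $g_\omega>\gamma_*$, then $u_\omega\to0$ by (4). In both cases $\mathbb E\|(r_\omega-1)u_\omega\|\to0$. Hence $D_\tau\widehat C_\tau D_\tau$ converges in probability to the same positive definite matrix $B$ as $D_\tau C_\tau D_\tau$. Congruence invariance of (1) proves sufficiency.

Conversely, let $T=\{o\}\cup\{\omega:g_\omega<\gamma_*\}$ and $K=\sum_\omega a_\omega/a_o$. Then $1/p_\tau(T)\le1+Ke^{-\gamma_*/\tau}$. The features of $T$ lie in $V_{<\gamma_*}\ne V$, so a sample contained in $T$ has singular covariance on $V$. Therefore

$$\mathbb P\big(\mathcal E(\widehat C_\tau,C_\tau)\ge1\big)\ge p_\tau(T)^{N_\tau}\ge\exp(-KN_\tau e^{-\gamma_*/\tau}),$$

which proves necessity. □

## 3 Comparison with independent exchanges

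Give each basis $A$ of a finite matroid probability proportional to $e^{-c(A)/\tau}$, where $c(A)=\sum_{e\in A}c_e$, and let $C=\operatorname{Cov}(\mathbf 1_A)$. For a reference basis $A_0$, let $\mathcal H$ be the set of pairs $h=(e,f)$ such that $e\in A_0$, $f\notin A_0$, and $A_0-e+f$ is a basis. Write $d_h=\mathbf 1_{\{f\}}-\mathbf 1_{\{e\}}$ and $q_h=e^{-(c_f-c_e)/\tau}$, and set

$$L=\sum_hq_hd_h^{\otimes2},\qquad s=\sum_hq_h,\qquad Q=\prod_h(1+q_h),\qquad Z=\sum_Ae^{-[c(A)-c(A_0)]/\tau}.$$

**Theorem 3.1.** *For all $A_0$ and $\tau>0$, we have $1+s\le Z\le Q$ and*

$$\frac{L}{Z(1+s)}\preceq C\preceq\frac QZ\,L. \tag{6}$$

This implies $Q^{-2}L\preceq C\preceq QL$, so $C$ and $L$ have equal ranges. If $A_0$ is the unique cheapest basis, every $q_h$ tends to zero with $\tau$, and $Q\to1$. These are the assertions of [5, Theorem 3.1].

*Proof.* We first recall why $\mathcal H$ contains a perfect matching $F_A$ between $A_0\setminus A$ and $A\setminus A_0$ [2]. Let $T\subseteq A\setminus A_0$, and let $\Gamma$ be its set of neighbors in $A_0\setminus A$. The fundamental circuits with respect to $A_0$ place the independent set $T\cup(A\cap A_0)$ in the closure of $\Gamma\cup(A\cap A_0)$. Thus $|T|\le|\Gamma|$, and Hall's theorem applies.

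Choose one $F_A$ for each basis. Since $\mathbf 1_A=\mathbf 1_{A_0}+\sum_{h\in F_A}d_h$, this identifies the bases with a family $\mathcal F\subseteq2^{\mathcal H}$, weighted by $q_F=\prod_{h\in F}q_h$. It contains the family $\mathcal F_1$ of all sets of size at most one. Comparing total weights gives $1+s\le Z\le Q$.

Fix $v$, and put $\alpha_h=v^\top d_h$, $\alpha_F=\sum_{h\in F}\alpha_h$, and $\ell=v^\top Lv$. For a nonempty family $\mathcal G\subseteq2^{\mathcal H}$, its total weight times the variance of $\alpha_F$ on it is

$$S(\mathcal G)=\min_{y\in\mathbb R}\sum_{F\in\mathcal G}q_F(\alpha_F-y)^2. \tag{7}$$

This increases with $\mathcal G$. Hence $S(\mathcal F)=Z\,v^\top Cv$ lies between

$$S(\mathcal F_1)=\ell-\frac{(\sum_hq_h\alpha_h)^2}{1+s}\ge\frac{\ell}{1+s}\qquad\text{and}\qquad S(2^{\mathcal H})=Q\sum_h\frac{q_h\alpha_h^2}{(1+q_h)^2}\le Q\ell.$$

The first estimate is Cauchy–Schwarz. The second uses the fact that the weights on $2^{\mathcal H}$ select each $h$ independently, with probability $q_h/(1+q_h)$. □

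### 3.1 Truncation by exchange distance

For $k\ge1$, let $C_k$ be the covariance conditional on $|A\setminus A_0|\le k$, and let $z$ be the contribution of these bases to $Z$. Put

$$b_k(s)=\sum_{j>k}\frac{s^j}{j!},\qquad a_k(s)=\sum_{j>k}\frac{j\,s^{j-1}}{(j-1)!}.$$

**Theorem 3.2.** *For all $\tau>0$ and $k\ge1$,*

$$\frac z{z+b_k(s)}\,C_k\preceq C\preceq\big(1+(1+s)a_k(s)\big)C_k. \tag{8}$$

Since $1+s\le z$, the upper constant improves on $1+2za_k(s)+2b_k(s)$ in [5, Theorem 3.3]. At a unique optimum $s\to0$ as $\tau\downarrow0$, and (8) gives $\mathcal E(C,C_k)=O(s^k)$.

*Proof.* We may assume $s>0$, since otherwise there is only one basis. Let $\mathcal F_k=\{F\in\mathcal F:|F|\le k\}$, so that $S(\mathcal F_k)=z\,v^\top C_kv$. The sets of size $j$ have total weight at most $s^j/j!$. Thus $Z\le z+b_k(s)$, and $S(\mathcal F_k)\le S(\mathcal F)$ gives the lower bound.

Let $\mu$ be the minimizer in (7) for $\mathcal F_k$. For $|F|=j\ge1$, the triangle and Cauchy–Schwarz inequalities give

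$$(\alpha_F-\mu)^2\le\Big(\sum_{h\in F}\big(|\alpha_h-\mu|+|\mu|\big)\Big)^2\le j(1+s)\sum_{h\in F}\Big((\alpha_h-\mu)^2+\frac{\mu^2}s\Big).$$

The sets of size $j$ containing $h$ have total weight at most $q_hs^{j-1}/(j-1)!$. Therefore

$$\sum_{|F|>k}q_F(\alpha_F-\mu)^2\le(1+s)a_k(s)\Big(\mu^2+\sum_hq_h(\alpha_h-\mu)^2\Big)\le(1+s)a_k(s)\,S(\mathcal F_k),$$

where the last step uses $\mathcal F_1\subseteq\mathcal F_k$. Take $y=\mu$ in (7) for $\mathcal F$, divide by $Z$, and use $z\le Z$. □

## 4 A coefficient recursion for hard-core models

Let $\not\sim$ be a symmetric, reflexive incompatibility relation on a finite set, whose elements have activities $q_h>0$ and features $d_h$. A set $I$ of pairwise compatible elements has probability proportional to $\prod_{h\in I}q_h$. In this section,

$$C=\operatorname{Cov}\Big(\sum_{h\in I}d_h\Big),\qquad L=\sum_hq_hd_h^{\otimes2},\qquad\delta=\max_h\sum_{j\not\sim h}q_j.$$

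Let $Z(w)=\sum_I\prod_{h\in I}w_h$, and expand $\log Z(w)=\sum_mc_mw^m$ as a formal series over nonzero multi-indices $m$. Define

$$H_k=\sum_{n=1}^kA_n,\qquad A_n=\sum_{|m|=n}c_mq^m\Big(\sum_hm_hd_h\Big)^{\otimes2}. \tag{9}$$

Mayer's formal identity writes the degree-$n$ part of $\log Z$ as $\frac1{n!}\sum\phi(h_1,\dots,h_n)w_{h_1}\cdots w_{h_n}$, where $\phi$ is the Ursell coefficient [3, Section 2]. Thus (9) is the matrix defined in [5, (12)]. The proof makes no use of $\phi$.

**Theorem 4.1** ([5, Theorem 4.1]). *Suppose $e\delta<1$ and $k\ge1$. Then*

$$-R_kL\preceq C-H_k\preceq R_kL,\qquad R_k=\sum_{n>k}\frac{n^n}{n!}\delta^{n-1}\le\frac{e(e\delta)^k}{1-e\delta}. \tag{10}$$

*If $\eta_k=\lambda_{\min}(L^{-1/2}H_kL^{-1/2})$ exceeds $R_k$, then $(1-R_k/\eta_k)H_k\preceq C\preceq(1+R_k/\eta_k)H_k$.*

*Proof.* The polynomial $\partial_hZ$ is obtained from $Z$ by setting $w_j=0$ for all $j\not\sim h$. This substitution deletes from $\log Z$ exactly the monomials containing one of these variables. Hence

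$$\partial_h\log Z=\frac{\partial_hZ}{Z}=\exp\Big(-\sum_{m:\ \sum_{j\not\sim h}m_j\ge1}c_mw^m\Big).$$

Put $G=\sum_m|c_m|w^m$, and write $\ll$ for coefficientwise inequality. The identity gives $\partial_hG\ll\exp(\sum_{j\not\sim h}w_j\partial_jG)$. The series $\rho_h(t)=(\partial_hG)(tq)$ therefore satisfy

$$\rho_h(t)\ll\exp\Big(t\sum_{j\not\sim h}q_j\rho_j(t)\Big).$$

Compare this with the classical identity $U(x)=e^{xU(x)}$ for $U(x)=\sum_{n\ge1}n^{n-1}x^{n-1}/n!$ [7, Section 5.3]. If every $\rho_j$ is bounded by $U(\delta t)$ in degrees below $n$, then $\rho_h$ is bounded by $e^{\delta tU(\delta t)}=U(\delta t)$ in degree $n$. By induction from $n=0$, we have $\rho_h\ll U(\delta t)$, that is,

$$\sum_{|m|=n}m_h|c_m|q^m\le q_h\frac{n^{n-1}}{n!}\delta^{n-1}. \tag{11}$$

Sum (11) over $h$ and use $n^n/n!\le e^n$. This shows that $G(tq)<\infty$ for some $t>1$, so the series for $\log Z$ converges absolutely on an open polydisc containing $q$. We may therefore differentiate $\log Z\big((q_he^{\theta^\top d_h})_h\big)$ twice at $\theta=0$, term by term, to obtain $C=\sum_nA_n$.

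For $|m|=n$, Cauchy–Schwarz gives $(\sum_hm_hv^\top d_h)^2\le n\sum_hm_h(v^\top d_h)^2$. By (11),

$$|v^\top A_nv|\le\frac{n^n}{n!}\delta^{n-1}\,v^\top Lv.$$

Summing over $n>k$ proves the matrix bound in (10), and $n^n/n!\le e^n$ gives the scalar bound. The last assertion follows from $L\preceq H_k/\eta_k$. □

## 5 Discussion

Equation (4) explains the form of the main theorem. A state of energy $\gamma$ has no component in later blocks and is too rare to affect earlier ones, so its limit lies in $W_\gamma$ alone. States above $\gamma_*$ have limit zero, so a sample needs accurate frequencies only up to that energy. The variance of a binomial variable then replaces the matrix Chernoff inequality [6] used in [5]. As in [5], these limits concern a fixed finite model.

In Section 3, monotonicity of (7) reduces the exchange comparison to two explicit variances. The proof in Section 4 is about as long as the original and shares its Cauchy–Schwarz step. Its advantage is that one induction supplies both the coefficient bound and the convergence, for which [5] cites two separate theorems.
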